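# Symmetry Increase in Equivariant Neural Networks without Equivariant Transversality

Claude

*Autonomous unpublished manuscript*

## Abstract

Equivariant Neural Networks (ENNs) can send a symmetric input to a feature with strictly more symmetry. Lin, Cen, Li, Huang and Sun (2026) showed that this increase has an infimum, and that expressive ENNs with a suitable feature space generically avoid any unnecessary increase. Their proofs rely on complexification and Luna's slice theorem, and on Whitney stratifications and Bierstone's theory of equivariant general position. We prove both results without these tools: (i) the infimum is obtained by maximizing one inner product over a compact orbit; (ii) almost isovariance on an open dense set of maps follows from polynomial approximation and Rolle's theorem; (iii) exact isovariance, with the same multiplicity bound, follows from a dimension count and an interpolation estimate proved by Taylor's formula. The arguments apply to every compact Lie group and allow arbitrary kernels. They also show that generic maps attain the infimum when the feature space cannot support the input symmetry.

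## 1 Introduction

ENNs encode geometric data by maps that commute with a symmetry group. Such a map keeps every symmetry of its input, and it may add more. When it does, differently oriented copies of one object receive the same feature. This effect is called **symmetry increase**.

The effect has been studied from several directions. Joshi et al. (2023) observed it on rotationally symmetric structures, and Cen et al. (2024) determined feature degrees at which the output must vanish. Smidt et al. (2021) and Kaba & Ravanbakhsh (2023) related it to Curie's principle. Lin et al. (2026) gave a general theory with two central results. Their Thm. 3.1 provides a least possible output symmetry, the *symmetry infimum*. Their Thm. 5.2 shows that, under the natural necessary condition, every $C^\infty$-dense model family contains a dense set of almost isovariant maps, and of isovariant maps once there are enough channels.

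However, their proofs, which are the only ones known to us, need substantial machinery. The first complexifies the group, applies a consequence of Luna's slice theorem, and returns to the real group through results of Azzi et al. (2026). The second uses the density, openness and stability theorems for equivariant general position (Bierstone, 1977), followed by an induction over a Whitney stratification. The main difficulty in the second result is *openness*. A model family is only assumed to be dense, so it could miss a set of good maps that is merely dense, or even residual.

In this paper, we give direct proofs of both results. Our contributions are as follows:

- In §3, we obtain the symmetry infimum by a half-page argument in real Euclidean geometry.
- In §4.2, we show that an open dense set of equivariant maps attains the infimum almost everywhere, and everywhere if the multiplicity exceeds the data dimension. The open conditions are explicit: a derivative does not vanish, or a polynomial map lies off a hypersurface in coefficient space.
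- In §4.3, we deduce the theorem of Lin et al. on (almost) isovariant maps.

Beyond calculus and Sard's theorem, we use only the textbook facts on compact group actions and semialgebraic sets stated in Appendix A. The proofs are in Appendices B and C, where remarks identify the earlier ideas they adapt.

## 2 Preliminaries

**Groups and representations.** Throughout, $G$ is a compact Lie group. Representations are real and finite-dimensional, and each carries an invariant inner product. Manifolds are smooth and have no boundary.

**Data symmetry.** We write $G(x)$ for the orbit of $x$ and $G_x$ for its **isotropy subgroup**. The conjugacy class $(G_x)$ is the **orbit type** of $x$, and $\mathcal O_G(X)$ is the set of orbit types in $X$. For a closed subgroup $H$, put
$$X^H=\{x: G_x\supseteq H\},\qquad X_H=\{x:G_x=H\},\qquad X_{(H)}=\{x:(G_x)=(H)\}.$$
We write $(H)\le (K)$ if $K$ contains a conjugate of $H$.

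The **size** of a compact Lie group is the pair (dimension, number of components), ordered lexicographically. A proper closed subgroup has strictly smaller size. Hence two conjugate closed subgroups, one of which contains the other, are equal, and $\le$ is a partial order.

**Equivariant maps.** For representations $X$ and $Y$, let $C_G^\infty(X,Y)$ be the space of smooth equivariant maps, with the topology of uniform convergence of each derivative on compact sets. A family $\mathcal F\subseteq C_G^\infty(X,Y)$ has **$C^\infty$ approximation capability** if it is dense. Every equivariant $f$ satisfies $G_x\subseteq G_{f(x)}$, that is, $f(x)\in Y^{G_x}$.

**Kernels.** Let $\ker\rho_Y$ be the kernel of the action on $Y$, and put $p_Y(H)=H\cdot\ker\rho_Y$. Then $p_Y(G_x)\subseteq G_{f(x)}$. The map $f$ is **isovariant relative to $Y$** if
$$G_{f(x)}=p_Y(G_x)\tag{1}$$
at every point of its domain.

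## 3 The Symmetry Infimum

An input with isotropy subgroup $H$ is always encoded in $Y^H$. The first theorem says that the orbit types in this subspace have a least element. It contains Thm. 3.1 of Lin et al. (2026).

**Theorem 3.1 (Least Orbit Type).** *Let $Y$ be a representation of $G$ and $H$ a closed subgroup. The orbit types of the points of $Y^H$ have a least element $I_G(Y,H)$, and the points of this type are dense in $Y^H$. If $(H)$ occurs in $Y^H$, then $I_G(Y,H)=(H)$.*

The class $I_G(Y,H)$ is the **symmetry infimum**. It depends only on the conjugacy class of $H$. We will use the density assertion in the following form.

**Corollary 3.2.** *There is a nonzero polynomial $\Delta_H$ on $Y^H$ such that $(G_y)=I_G(Y,H)$ whenever $y\in Y^H$ and $\Delta_H(y)\neq0$.*

## 4 Density of (Almost) Isovariant Maps

### 4.1 The Data Model

Following Lin et al. (2026), we take the data support to be a finite union $M=\bigcup_jM_j$ of compact $G$-submanifolds of a representation $X$.

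We say that a property holds **almost everywhere on each stratum** if its exceptional set is Lebesgue null in every component of every manifold $(M_j)_{(H)}$. In dimension zero, null means empty. The exceptional set is then also null for the top-dimensional Hausdorff measure of each $M_{(H)}$. Thus a map that satisfies (1) almost everywhere on each stratum is **almost isovariant relative to $Y$** in the sense of Lin et al.

### 4.2 Generic Maps Attain the Infimum

A map can lose isovariance under arbitrarily small perturbations, so openness has to be proved for a smaller set of maps.

**Example 4.1.** Let $G=\mathbb Z_2$ act on the unit circle by $(x_1,x_2)\mapsto(-x_1,x_2)$ and on $Y=\mathbb R$ by sign. The map $x_1^3$ is isovariant, while $x_1^3-\epsilon x_1$ is not for any $0<\epsilon<1$.

For a representation $W$, let $G_{W^H}=\bigcap_{w\in W^H}G_w$ be the pointwise stabilizer of $W^H$. The next theorem makes no assumption on the orbit types of the feature space.

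**Theorem 4.2 (Generic Output Symmetry).** *Let $M=\bigcup_jM_j\subset X$ be as above, and let $Y$ and $W$ be representations of $G$.*

*(a) For all $f$ in an open dense subset of $C_G^\infty(X,Y)$, the equality $(G_{f(x)})=I_G(Y,G_x)$ holds almost everywhere on each stratum.*

*(b) Let $s>\max_j\dim M_j$. For all $f$ in an open dense subset of $C_G^\infty(X,W^{\oplus s})$, the equality $G_{f(x)}=G_{W^{G_x}}$ holds at every $x\in M$.*

The group $G_{W^{G_x}}$ fixes all of $(W^{\oplus s})^{G_x}$. So in (b) the infimum is attained at every data point.

### 4.3 Consequences for Parameterized Models

A dense family meets every nonempty open set. This gives Thm. 5.2 of Lin et al. (2026).

**Theorem 4.3.** *Let $\mathcal F\subseteq C^\infty_G(X,Y)$ have $C^\infty$ approximation capability, and suppose that $(p_Y(H))\in\mathcal O_G(Y)$ for every $(H)\in\mathcal O_G(M)$. Given $f\in C_G^\infty(X,Y)$, an integer $r\ge0$ and $\epsilon>0$, there is $\hat f\in\mathcal F$ such that*
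$$\max_{x\in M}\|D^kf(x)-D^k\hat f(x)\|<\epsilon\qquad(k\le r)\tag{2}$$
*and $\hat f|_M$ is almost isovariant relative to $Y$.*

*Suppose further that $Y$ contains $\tilde Y^{\oplus s}$, where $s>\max_j\dim M_j$ and $(p_Y(H))\in\mathcal O_G(\tilde Y^{\oplus s})$ for every $(H)\in\mathcal O_G(M)$. Then $\hat f|_M$ can be chosen isovariant relative to $Y$.*

*Remark.* In the second assertion, Lin et al. print the orbit type condition for $Y$, and their proof treats a direct sum of copies of a representation satisfying it. Our hypothesis is the printed one when $Y=\tilde Y^{\oplus s}$, and it holds whenever a single copy of $\tilde Y$ contains the types $(p_Y(H))$.

Some condition on the summand is necessary. Let $\mathbb Z_2$ act antipodally on a circle, let $\tilde Y$ be trivial, and let $Y$ be the sum of $\tilde Y^{\oplus2}$ and the sign representation. Then $Y$ satisfies the orbit type condition. But the sign coordinate of a continuous equivariant map vanishes somewhere on the circle, and (1) fails there.

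## 5 Conclusion

We have proved that the symmetry infimum exists and that generic equivariant maps attain it, without complex invariant theory or equivariant transversality. On a slice, the data manifold is a ball in a representation, and polynomial maps are dense. Suitable polynomial maps attain the infimum, and every sufficiently close smooth map does so as well. This is the openness needed to pass to an arbitrary dense family of ENNs.

## References

- M. M. Alexandrino and R. G. Bettiol. *Lie Groups and Geometric Aspects of Isometric Actions*. Springer, 2015.
- P. Azzi, R. Desmorat, J. Grivaux and B. Kolev. On the isotropy stratification of a real representation of a compact Lie group. arXiv:2301.08599, version of February 2026.
- R. Balan, P. Casazza and D. Edidin. On signal reconstruction without phase. *Appl. Comput. Harmon. Anal.* 20, 2006.
- E. Bierstone. General position of equivariant maps. *Trans. Amer. Math. Soc.* 234, 1977.
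- G. E. Bredon. *Introduction to Compact Transformation Groups*. Academic Press, 1972.
- J. Cen, A. Li, N. Lin, Y. Ren, Z. Wang and W. Huang. Are high-degree representations really unnecessary in equivariant graph neural networks? *NeurIPS*, 2024.
- L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.
- N. Dym and S. J. Gortler. Low-dimensional invariant embeddings for universal geometric learning. *Found. Comput. Math.*, 2024. arXiv:2205.02956.
- M. J. Field. Transversality in $G$-manifolds. *Trans. Amer. Math. Soc.* 231, 1977.
- C. K. Joshi, C. Bodnar, S. V. Mathis, T. Cohen and P. Liò. On the expressive power of geometric graph neural networks. *ICML*, 2023.
- S.-O. Kaba and S. Ravanbakhsh. Symmetry breaking and equivariant neural networks. Preprint, 2023.
- N. Lin, J. Cen, A. Li, W. Huang and H. Sun. Reducing symmetry increase in equivariant neural networks. arXiv:2608.12010, 2026.
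- A. L. Onishchik and E. B. Vinberg. *Lie Groups and Algebraic Groups*. Springer, 1990.
- R. S. Palais. The principle of symmetric criticality. *Comm. Math. Phys.* 69, 1979.
- V. Poénaru. *Singularités $C^\infty$ en présence de symétrie*. Lecture Notes in Math. 510, Springer, 1976.
- T. E. Smidt, M. Geiger and B. K. Miller. Finding symmetry breaking order parameters with Euclidean neural networks. *Phys. Rev. Research* 3, 2021.

## A Background

### A.1 Compact Group Actions

Let $M$ be a compact $G$-submanifold of a representation $X$. For (T1)–(T3), see Bredon (1972), Chaps. IV and VI.

- **(T1) Tubular neighborhoods.** There is $\eta>0$ such that every point at distance less than $\eta$ from $M$ has a unique nearest point in $M$, which depends smoothly on it. If $x\in M$, $\nu\perp T_xM$ and $|\nu|<\eta$, the point of $M$ nearest to $x+\nu$ is $x$. By uniqueness, the nearest-point map is equivariant.
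- **(T2) Slices.** Let $x\in M$ and $L=G_x$. There are a representation $N$ of $L$ and a smooth $L$-equivariant map $\varphi:N\to M$ with $\varphi(0)=x$, such that $[g,v]\mapsto g\varphi(v)$ is a diffeomorphism from $G\times_LN$ onto an open subset of $M$. In particular,
$$G_{\varphi(v)}=L_v,\qquad \dim N+\dim G-\dim L\le\dim M.\tag{3}$$
- **(T3) Orbit types.** Each $M_{(H)}$ is an embedded submanifold, possibly with components of different dimensions. A representation $N$ has finitely many orbit types, and $N_H$ is open in $N^H$.
- **(T4) Polynomial approximation.** Equivariant polynomial maps are dense in $C_G^\infty(X,Y)$. This is the Weierstrass theorem with derivatives, followed by averaging over $G$.

We call $(L,N,\varphi)$ a **slice chart**. We write $B$ for the closed unit ball of $N$, $B^\circ$ for its interior, and $\|u\|_k$ for the $C^k$ norm of $u$ on $B$. The **patch** of the chart is the open set $G\varphi(B^\circ)$. By compactness, finitely many patches cover $M$.

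### A.2 Semialgebraic Sets

For (S1), see Onishchik & Vinberg (1990) or Azzi et al. (2026), §1. For (S2)–(S4), see van den Dries (1998), Chaps. 2 and 4.

- **(S1)** A compact Lie group can be realized as a matrix group. Every compact matrix group is a real algebraic set, and its representations are polynomial in the matrix entries. We fix such a realization of $G$.
- **(S2)** A set defined by polynomial equations and inequalities, logical connectives and real quantifiers is semialgebraic (Tarski–Seidenberg).
- **(S3)** A semialgebraic subset of $\mathbb R^n$ has dimension less than $n$ if and only if it has empty interior. It then lies in the zero set of a nonzero polynomial. For semialgebraic submanifolds, dimension has its usual meaning.
- **(S4)** Let $Z\to A$ be a surjective semialgebraic map. If all fibers have dimension at most $d$, then $\dim Z\le\dim A+d$. If all have dimension at least $d$, then $\dim Z\ge\dim A+d$.

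## B Proofs for the Symmetry Infimum (§3)

### B.1 Proof of Theorem 3.1

*Proof.* Let $U$ be any nonempty open subset of $Y^H$. Choose $y\in U$ whose isotropy subgroup has the least size among the points of $U$. We show that $(G_y)\le(G_x)$ for every $x\in Y^H$.

The centralizer $C$ of $H$ in $G$ is compact and preserves $Y^H$. Its Lie algebra $\mathfrak c$ consists of the $\mathrm{Ad}(H)$-fixed elements of the Lie algebra $\mathfrak g$ of $G$. Let $z$ maximize $\langle y,\cdot\rangle$ on the orbit $C(x)\subseteq Y^H$. Differentiating at the maximum gives
$$\langle\xi y,z\rangle=-\langle y,\xi z\rangle=0\qquad(\xi\in\mathfrak c).$$

Now let $\xi\in\mathfrak g$. Since $H$ fixes $y$ and $z$, we have $\langle(\mathrm{Ad}_h\xi)y,z\rangle=\langle\xi y,z\rangle$ for all $h\in H$. The average $\bar\xi=\int_H\mathrm{Ad}_h\xi\,dh$ lies in $\mathfrak c$, so
$$\langle\xi y,z\rangle=\langle\bar\xi y,z\rangle=0.$$
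Thus $z$ is normal to the whole orbit $G(y)$ at $y$.

For small $t>0$, the point $y+tz$ lies in $U$. By (T1), its unique nearest point in $G(y)$ is $y$. Hence $G_{y+tz}\subseteq G_y$, and the choice of $y$ forces equality. So $G_y$ fixes both $y$ and $y+tz$, and therefore fixes $z$. Since $z\in G(x)$, we obtain $(G_y)\le(G_x)$.

Thus $(G_y)$ is the least orbit type in $Y^H$. A least element is unique and $U$ was arbitrary, so the points of this type are dense. The last assertion holds because every isotropy subgroup in $Y^H$ contains $H$. $\square$

*Remark.* For $H=\{e\}$, this is the classical nearest-point argument for principal orbits; see Alexandrino & Bettiol (2015), Chap. 3. The passage from $\mathfrak c$ to $\mathfrak g$ is an instance of symmetric criticality (Palais, 1979).

### B.2 Proof of Corollary 3.2

*Proof.* Fix $y_0\in Y^H$ of type $I_G(Y,H)$. A point $y\in Y^H$ has this type exactly when
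$$\exists c\in G\ \ \forall g\in G:\quad gcy=cy\iff gy_0=y_0.$$
By (S1) and (S2), the remaining points of $Y^H$ form a semialgebraic set. It has empty interior by Theorem 3.1, so (S3) provides $\Delta_H$. $\square$

## C Proofs for Density of (Almost) Isovariant Maps (§4)

### C.1 Reduction to a Slice

In this subsection, $(L,N,\varphi)$ is a slice chart of a compact $G$-submanifold $M\subset X$.

**Lemma C.1 (Extension).**

*(i) There is a continuous linear map $E:C_L^\infty(N,Y)\to C_G^\infty(X,Y)$ with $(Eu)\circ\varphi=u$ on $B$.*

*(ii) For every $x\in X$, we have $\{f(x):f\in C_G^\infty(X,Y)\}=Y^{G_x}$.*

*Proof.* Let $\chi$ be a smooth, compactly supported radial function on $N$ that equals $1$ on $B$. By (T2), the formula $g\varphi(v)\mapsto\chi(v)\,gu(v)$, extended by zero, defines a smooth equivariant map on $M$. Compose it with the nearest-point map of (T1). Then multiply by a fixed smooth function of $\mathrm{dist}(\cdot,M)^2$ that equals $1$ on $M$ and vanishes at distance at least $\eta/2$, and extend by zero. Each operation is linear and continuous in $u$. This proves (i).

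For (ii), apply (i) to the orbit $M=G(x)$, for which $N=\{0\}$ and $C_L^\infty(N,Y)=Y^{G_x}$. $\square$

We say that $u\in C_L^\infty(N,Y)$ has a property **stably** if there are $k$ and $\delta>0$ such that every $u'\in C_L^\infty(N,Y)$ with $\|u'-u\|_k<\delta$ has the property.

**Lemma C.2.** *Suppose that the maps having a given property stably are dense in $C_L^\infty(N,Y)$. Then the maps $f$ for which $f\circ\varphi$ has it stably form an open dense subset of $C_G^\infty(X,Y)$.*

*Proof.* Stability is an open condition and $f\mapsto f\circ\varphi$ is continuous, which gives openness. Given $f$, choose stable maps $u_n\to f\circ\varphi$ and put $f_n=f+E(u_n-f\circ\varphi)$. Then $f_n\to f$. The map $f_n\circ\varphi$ agrees with $u_n$ on $B$, so it is stable. $\square$

### C.2 Proof of Theorem 4.2(a)

**Proposition C.3.** *Let $N$ and $Y$ be representations of a compact Lie group $L$. Let $H=L_{v_0}$ for some $v_0\in N$, and let $\Delta$ be a nonzero polynomial on $Y^H$. A dense set of maps $u\in C_L^\infty(N,Y)$ has the following property stably:*
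$$\{v\in B\cap N^H:\Delta(u(v))=0\}\ \text{ is null in }N^H.$$

*Proof.* The condition $\Delta(u(v_0))\ne0$ is open, and by Lemma C.1(ii) some map $u_0$ satisfies it. It is also dense, because $\Delta(u(v_0))$ restricts to a nonzero polynomial on every line through $u_0$. By (T4), the equivariant polynomial maps $p$ that satisfy it are dense. We show that each such $p$ has the property stably.

The polynomial $\Delta\circ p$ on $N^H$ is nonzero. Let $d$ be its degree. If $d=0$, then $\Delta\circ u$ has no zero on $B\cap N^H$ when $\|u-p\|_0$ is small.

If $d>0$, choose $\xi\in N^H$ at which the top homogeneous part of $\Delta\circ p$ is nonzero. Then $\partial_\xi^d(\Delta\circ p)$ is a nonzero constant. So $\partial_\xi^d(\Delta\circ u)$ has no zero on the convex set $B\cap N^H$ when $\|u-p\|_d$ is small. By Rolle's theorem, $\Delta\circ u$ has at most $d$ zeros on each segment of this set parallel to $\xi$. Its zero set there is null by Fubini's theorem. $\square$

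*Proof of Theorem 4.2(a).* Cover each $M_j$ by finitely many patches. For each chart $(L,N,\varphi)$, choose one isotropy subgroup $H$ from each of the finitely many $L$-orbit types of $N$. Apply Proposition C.3 to the polynomial $\Delta_H$ of Corollary 3.2, and then apply Lemma C.2. The intersection of the resulting finitely many open dense sets is open and dense. Let $f$ belong to it.

Fix $j$, and let $Z=\{x\in M_j:(G_{f(x)})\ne I_G(Y,G_x)\}$. This set is $G$-invariant. The images of the finitely many smooth maps
$$\Phi:G\times(N_H\cap B^\circ)\to(M_j)_{(H)},\qquad\Phi(g,v)=g\varphi(v),$$
cover $M_j$. For each of them, Corollary 3.2 gives
$$\Phi^{-1}(Z)\subseteq G\times\{v\in B\cap N^H:\Delta_H(f(\varphi(v)))=0\}.$$
Since $N_H$ is open in $N^H$, the set $\Phi^{-1}(Z)$ is null in the domain of $\Phi$.

It follows that $Z\cap\operatorname{im}\Phi$ is null in each component of $(M_j)_{(H)}$. Indeed, the critical values of $\Phi$ are null by Sard's theorem. The regular points are covered by countably many coordinate boxes in which $\Phi$ is a projection $U_1\times U_2\to U_1$. In each box $(Z\cap U_1)\times U_2$ is null, and hence so is $Z\cap U_1$. $\square$

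### C.3 Uniform Interpolation

Part (b) allows no exceptional points, so we must control a perturbation at points arbitrarily close to those of higher symmetry. The next lemma does this by replacing a smooth map, one point at a time, with a polynomial of bounded degree and controlled size.

**Lemma C.4 (Uniform Interpolation).** *Let $N$ and $W$ be representations of a compact Lie group $L$. There are equivariant polynomial maps $q_1,\dots,q_m:N\to W$, an integer $k$ and a constant $C>0$ such that, for every $u\in C_L^\infty(N,W)$ and every $v\in B$,*
$$u(v)=\sum_ia_iq_i(v)\quad\text{for some }a\in\mathbb R^m\text{ with }\sum_i|a_i|\le C\|u\|_k.\tag{4}$$

*Remark.* This is a pointwise substitute for Malgrange's theorem that polynomial equivariants generate the smooth ones over the smooth invariant functions (see Poénaru, 1976). We do not use that theorem. The coefficients in (4) need not even be continuous in $v$, which is why a short proof is possible.

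*Proof.* We use induction on $\dim N$, for all $L$ and $W$ at once. If $N=\{0\}$, take a basis of $W^L$. Otherwise, let $S$ be the unit sphere of $N$.

**Step 1: smooth maps on the sphere.** Cover the $L$-manifold $S$ by the patches of finitely many slice charts $(L_\alpha,N_\alpha,\varphi_\alpha)$. Since $\dim N_\alpha<\dim N$, the induction hypothesis gives polynomial maps $q_{\alpha i}$ on $N_\alpha$, with common constants $k$ and $C_0$. Extend them by Lemma C.1 to maps $w_{\alpha i}\in C_L^\infty(N,W)$.

Each $v\in S$ has the form $l\varphi_\alpha(v')$ with $l\in L$ and $|v'|<1$. Applying (4) to $u\circ\varphi_\alpha$ at $v'$ gives
$$u(v)=l\sum_ia_iq_{\alpha i}(v')=\sum_ia_iw_{\alpha i}(v),\qquad\sum_i|a_i|\le C_0\|u\circ\varphi_\alpha\|_k\le C_1\|u\|_k.$$
The last inequality is the chain rule. So (4) holds for all $v\in S$, with constant $C_1$ and with a finite list of smooth maps, which we relabel $w_i$.

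**Step 2: homogeneous polynomials on the sphere.** By (T4), choose equivariant polynomial maps $q_i$ with $\|w_i-q_i\|_k\le1/(2C_1)$. Fix $v\in S$. With the coefficients from Step 1,
$$u(v)=\sum_ia_iq_i(v)+u'(v),\qquad u'=\sum_ia_i(w_i-q_i),\qquad\|u'\|_k\le\tfrac12\|u\|_k.$$
Repeat this with $u'$, and sum the resulting geometrically convergent series of coefficients. This gives (4) on $S$ for the $q_i$, with constant $2C_1$.

The homogeneous components of an equivariant polynomial map are equivariant. After replacing the $q_i$ by their components and enlarging the constant, we may assume that $q_i$ is homogeneous, of degree $d_i$.

**Step 3: scaling into the ball.** Choose an integer $D$ larger than $k$ and all $d_i$. Write $u=T+R$, where $T$ is the Taylor polynomial of $u$ at $0$ of order $D-1$. Both terms are equivariant. Taylor's formula gives $\|\nabla^nR(v)\|\le C_2|v|^{D-n}\|u\|_D$ for $v\in B$ and $n\le k$. Hence the equivariant map $R_t(v)=R(tv)$ satisfies
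$$\|R_t\|_k\le C_3t^D\|u\|_D\qquad(0<t\le1).$$
Applying Step 2 to $R_t$ at $v\in S$ yields
$$R(tv)=\sum_ia_iq_i(v)=\sum_ia_it^{-d_i}q_i(tv),\qquad\sum_i|a_i|t^{-d_i}\le t^{-D}\sum_i|a_i|\le C_4\|u\|_D.$$
Since also $R(0)=0$, this represents $R$ at every point of $B$.

Finally, add to the list a basis of the equivariant polynomial maps of degree less than $D$. The coefficients of $T$ in this basis are bounded by a constant times $\|u\|_D$. This proves (4), with $D$ in place of $k$. $\square$

### C.4 Proof of Theorem 4.2(b)

**Proposition C.5.** *Let $L\subseteq G$ be a closed subgroup, $N$ a representation of $L$, and $W$ a representation of $G$. If $s>\dim N+\dim G-\dim L$, then a dense set of maps $u\in C_L^\infty(N,W^{\oplus s})$ has the following property stably:*
$$G_{u(v)}=G_{W^{L_v}}\quad\text{for all }v\in B.\tag{5}$$

*Remark.* Dimension counts like the one below are used for separating invariants by Balan et al. (2006) and Dym & Gortler (2024). The idea of testing a smooth equivariant map through its coefficients with respect to polynomial equivariants goes back to Bierstone (1977) and Field (1977).

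*Proof.* The inclusion $\supseteq$ in (5) always holds, since each of the $s$ components of $u(v)$ lies in $W^{L_v}$.

Let $P$ be the space of $L$-equivariant polynomial maps $N\to W$ of degree at most $D$, where $D$ is large enough that $P$ contains the maps $q_i$ of Lemma C.4. By Lemmas C.1(ii) and C.4,
$$\{q(v):q\in P\}=W^{L_v}\qquad(v\in B).$$
Let $A\subseteq P^s$ be the set of polynomial maps that violate (5). It is therefore the projection of
$$Z=\{(v,g,p)\in B\times G\times P^s:\ gp(v)=p(v),\ \text{ and }gq(v)\ne q(v)\text{ for some }q\in P\}.$$
Both sets are semialgebraic by (S1) and (S2).

**Step 1: $A$ is nowhere dense.** We may assume that $A$ is nonempty. A nonempty fiber of $Z$ over $(v,g)$ is the $s$-th power of the proper subspace $\{q\in P:gq(v)=q(v)\}$. By (S4),
$$\dim Z\le\dim N+\dim G+\dim P^s-s.$$

Next, if $(v,g,p)\in Z$, then $(lv,\,lghl^{-1},\,p)\in Z$ for all $l\in L$ and $h\in L_v$. Indeed, every $q\in P$ satisfies $q(lv)=lq(v)$ and $lghl^{-1}q(lv)=lgq(v)$. Thus the fiber of $Z$ over $p\in A$ contains a copy of $L_v$ above every point of the orbit $L(v)$. By (S4), this fiber has dimension at least $\dim L(v)+\dim L_v=\dim L$. Applying (S4) again,
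$$\dim A\le\dim Z-\dim L<\dim P^s.$$
By (S3), $A$ is nowhere dense.

**Step 2: every $p\in P^s\setminus\overline A$ satisfies (5) stably.** Fix a norm on $P^s$, and let $\delta>0$ be such that the open $\delta$-ball about $p$ misses $A$. Apply Lemma C.4 to the components of $u-p$. For each $v\in B$, it gives $p_v\in P^s$ with
$$p_v(v)=u(v),\qquad|p_v-p|\le C'\|u-p\|_k,$$
where $C'$ and $k$ do not depend on $u$ or $v$. If $C'\|u-p\|_k<\delta$, then $p_v\notin A$, and so
$$G_{u(v)}=G_{p_v(v)}=G_{W^{L_v}}.$$
This holds for every $v\in B$, which is (5).

The stable maps are thus dense in $P^s$ for all large $D$. By (T4), they are dense in $C_L^\infty(N,W^{\oplus s})$. $\square$

*Proof of Theorem 4.2(b).* Cover each $M_j$ by finitely many patches. By (3), Proposition C.5 applies to every chart. Intersect the open dense sets given by Lemma C.2. For $f$ in the intersection, (3) and (5) give $G_{f(x)}=G_{W^{G_x}}$ at every $x\in\varphi(B)$. Replacing $x$ by $gx$ conjugates both sides by $g$. Hence the equality holds on every patch, and so on $M$. $\square$

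### C.5 Proof of Theorem 4.3

*Proof.* The maps that satisfy (2) form a nonempty open subset of $C_G^\infty(X,Y)$. Since $\mathcal F$ is dense, we can choose $\hat f\in\mathcal F$ satisfying (2) inside any prescribed open dense set. For $x\in M$, write $H=G_x$ and $K=p_Y(H)$. The group $K$ fixes $Y^H$ pointwise, and in particular $K\subseteq G_{\hat f(x)}$.

For the first assertion, choose $\hat f$ in the set of Theorem 4.2(a). By hypothesis, $K=G_y$ for some $y\in Y$. This point lies in $Y^H$, so $I_G(Y,H)=(K)$. Almost everywhere on each stratum, $G_{\hat f(x)}$ is therefore conjugate to its subgroup $K$, and hence equal to $K$.

For the second assertion, write $Y=\tilde Y^{\oplus s}\oplus Y'$ and let $\pi$ be the first projection. Then
$$C_G^\infty(X,Y)=C_G^\infty(X,\tilde Y^{\oplus s})\times C_G^\infty(X,Y').$$
So we can choose $\hat f$ with $\pi\circ\hat f$ in the set of Theorem 4.2(b) for $W=\tilde Y$. By hypothesis, $K=G_y$ for some $y\in\tilde Y^{\oplus s}$. The components of $y$ lie in $\tilde Y^H$, which gives $G_{\tilde Y^H}\subseteq K$. Consequently, for every $x\in M$,
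$$K\subseteq G_{\hat f(x)}\subseteq G_{\pi(\hat f(x))}=G_{\tilde Y^H}\subseteq K.$$
Thus $\hat f|_M$ is isovariant relative to $Y$. $\square$
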